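# Where Self-training Stops: Error Detection by Self-training as Disagreement Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training ensembles (Chen et al., 2021) search for the mistakes of a classifier $f$ by repeatedly retraining check models on the unlabeled points where they contradict $f$. The known guarantee assumes that the check models remain accurate in every iteration. We ask what the iteration converges to without this assumption. For two kinds of check models, the limit is described by the minimizer of a cross-entropy loss minus a reward for disagreeing with $f$.

For smooth logistic models the objective is non-convex, yet the flagged set fills every component of the *global* minimizer's disagreement region on which $f$ is somewhere suboptimal. An almost perfect classifier can therefore be assigned accuracy zero with no distribution shift. For nearest-neighbor models the iteration is a percolation process. In high dimension and with equal sample sizes, it turns a uniform error rate $s$ into $\sqrt s$, and for an accurate classifier under shift it reports approximately the total variation distance. We also prove a finite-sample bound on false alarms for arbitrary nearest-neighbor ensembles, valid for any number of iterations.

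## 1 Introduction

Labels for the data that a deployed classifier meets are often unavailable, so its errors must be inferred indirectly. One approach trains *check models* and flags the inputs on which they contradict the classifier $f$. Chen, Liu, Avci, Wu, Liang and Jha [1] add a feedback loop. Flagged inputs receive pseudo-labels different from the prediction of $f$, the check models are retrained, and the process repeats. They report that more iterations help, and they distinguish the method from Proxy Risk [2], which maximizes disagreement directly.

Their analysis does not determine where this loop ends. Its condition (A) requires the check models to be right wherever $f$ is right, up to a small error, in *every* iteration. But each false alarm becomes a training example and can cause further false alarms. Whether (A) persists is thus a question about the loop itself.

In this paper, we compute the limit of the loop. We first introduce a penalized disagreement objective (Section 4). We then show that it describes the limit for smooth check models trained by cross-entropy, and also for high-dimensional nearest-neighbor check models, which minimize no loss at all (Section 5). In both cases the controlling parameter is the local ratio of test data to training data, which does not appear in the earlier analysis. Finally, we study ensembles (Section 6). We bound false alarms using properties of the data alone, and show that majority voting over independent views tolerates a ratio exponential in the ensemble size.

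## 2 Related Work

**Disagreement methods.** Maximizing disagreement on test data while fitting the training data underlies Proxy Risk [2], selective classification under arbitrary shift [3], and disagreement discrepancy bounds [4]. There the maximization is explicit. We show that it also emerges from pseudo-labeling. The closest result is Theorem 1 of [1]. Our results are consistent with it, and identify when its hypothesis is lost.

**Theory of self-training.** Guarantees are known under expansion assumptions [5], for Gaussian mixtures [6], and for a sequential nonparametric rule [7]. Exact risk recursions were recently obtained for linear regression [8]. These works study pseudo-labels intended to improve prediction. To our knowledge, the limit of the one-sided loop of [1], which reuses one sample indefinitely, has not been determined. Viewing self-training as descent on an objective is classical [9], as is the link between refitting on rewarded outputs and maximizing reward [10]. These arguments do not say which stationary point is reached.

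**Fronts and percolation.** Theorem 1 adapts the barrier method for bistable reaction–diffusion equations [11]. Its mechanism resembles threshold saturation in coupled codes [12]. The directed graph behind Theorem 2 is the *secrecy graph* of wireless networks. Sarkar and Haenggi [13] studied its percolation through a geometric branching process, including in high dimension. This corresponds to vanishing noise and a constant density ratio in our setting. High-dimensional branching approximations also appear in [14]. Theorem 3 uses Harris's inequality [15] to justify a tree recursion, as in [16], and Theorem 4 uses an exposure argument from bootstrap percolation [17].

## 3 Problem Statement

Training and test inputs have distributions $P$ and $Q\ll P$, with densities $p$ and $q$ and a common conditional label law. The labeled set $D$ and the unlabeled set $U$ have independent Poisson sizes with means $n$ and $m$. In limits, $m/n$ is fixed. For a fixed classifier $f$, let
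$$s(x)=\Pr[Y\ne f(x)\mid X=x],$$
so that its test error is $\int s\,dQ$.

The loop of [1] starts from $R_0=\emptyset$. Iteration $t$ trains $N$ check models on $D$ and on $R_{t-1}$, where each $x\in R_{t-1}$ carries a pseudo-label different from $f(x)$. The new *flagged set* $R_t$ consists of the points of $U$ at which at least $k$ models disagree with $f$. The estimated error is $\hat e_t=|R_t|/|U|$. The threshold $\tau$ of [1] corresponds to $k=\lfloor(1-\tau)N\rfloor+1$.

Each pseudo-labeled example has weight $\gamma$ relative to a training example, following the implementation in [1, Appendix C.1.3]. For nearest neighbors we set $\gamma=1$. Define the *local ratio*
$$\lambda(x)=\frac{\gamma m\,q(x)}{n\,p(x)}.$$
Our goal is to describe $R_t$ and $\hat e_t$ for large $t$.

## 4 Self-Training as Disagreement Maximization

**Intuition.** A check model is reinforced only where it contradicts $f$. This acts like a reward for disagreement, restrained by the labeled data.

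**The objective.** For a probabilistic classifier $h$, let $r_h(x)=1-h_{f(x)}(x)$ be its probability of contradicting $f$. Given a reward function $\phi$, put
$$J_\phi(h)=\mathbb E_P[-\log h_Y(X)]-\frac{\gamma m}{n}\,\mathbb E_Q[\phi(r_h(X))].$$
With $\mathcal H$ denoting binary entropy in nats, define
$$\Delta(s,\lambda)=\mathcal H(s)+\lambda\log2-(1+\lambda)\,\mathcal H\Big(\frac{s+\lambda}{1+\lambda}\Big),$$
$$\rho(s,\lambda)=\frac{\lambda-1+\sqrt{(\lambda-1)^2+4\lambda s}}{2\lambda},\qquad \rho(s,0)=s.$$

**Lemma 1.** *Let $h$ minimize $J_\phi$ over all measurable classifiers. The following hold $P$-almost everywhere.*

1. *If $\phi(r)=\max\{0,\log 2r\}$, then $r_h>1/2$ where $\Delta>0$, and $r_h<1/2$ where $\Delta<0$.*
2. *If $\phi(r)=r$, then $r_h=\rho(s,\lambda)$.*

*Proof.* We minimize pointwise. It is optimal to divide the mass $r$ among the labels other than $f(x)$ in proportion to their probabilities. Up to a constant, this leaves $F_0(r)-\lambda\phi(r)$, where $F_0(r)=-s\log r-(1-s)\log(1-r)$.

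In case 1 this equals $\min\{F_0,F_1\}$ with $F_1=F_0-\lambda\log 2r$, and $\min F_0-\min F_1=\Delta$. The claim follows because $F_1<F_0$ requires $r>1/2$, and $F_0<F_1$ requires $r<1/2$.

In case 2 the function is convex with derivative $\frac{r-s}{r(1-r)}-\lambda$. Its minimizer is the largest root of $r-s=\lambda r(1-r)$, which is $\rho$. ∎

Equivalently, $\rho$ is the largest fixed point of
$$\theta(r)=\frac{s+\lambda r}{1+\lambda r}.$$
This is the share of nearby examples that contradict $f$ when a fraction $r$ of the test points is flagged. For $s>0$, the fixed point in $[0,1]$ is unique.

## 5 Theoretical Analysis

We state the results and sketch the arguments here. Complete proofs are in Appendix A.

### 5.1 Smooth Check Models

**Setting.** Inputs lie on the flat torus $\mathbb T^d$ and labels are $\pm1$. The functions $p>0$, $q$ and $s_j(x)=\Pr[Y\neq j\mid x]\in(0,1)$ are continuous. The torus is the disjoint union of two open sets $\Omega_{\pm1}$, on which $f=\pm1$, and their common boundary, which has measure zero.

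Let $\ell(z)=\log(1+e^{-z})$. Let $\bar\ell(g;x,y)$ be the average of $\ell(yg(\cdot))$ over the ball $B(x,\zeta)$, so that examples are augmented by a small jitter. The check model $g_t\in H^1(\mathbb T^d)$ minimizes
$$\frac1n\sum_{(x,y)\in D}\bar\ell(g;x,y)+\frac\gamma n\sum_{x\in R_{t-1}}\bar\ell(g;x,-f(x))+\frac{b^2}{2}\int|\nabla g|^2. \tag{1}$$
The minimizer exists and is unique once both labels occur in $D$. Hence all ensemble members coincide, and $R_t=\{x\in U:f(x)g_t(x)<0\}$.

**Definition 1 (Seeded regions).** Write $\Delta_j(x)=\Delta(s_j(x),\lambda(x))$.

- $\underline S$ is the union, over $j$, of the connected components of $\Omega_j\cap\{\Delta_j>0\}$ that meet $\{s_j>1/2\}$.
- $\overline S$ is the union, over $j$, of the sets $C\cap\Omega_j$, where $C$ is a component of $\overline{\Omega_j}\cap\{\Delta_j\ge0\}$ that meets $\{s_j\ge1/2\}$.

The two definitions differ only in their treatment of ties and boundary points.

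**Theorem 1.** *Suppose that $b\to0$, $\zeta/b\to0$, $n\zeta^d/\log n\to\infty$ and $Tb\to\infty$ as $n\to\infty$. Then the fraction of test points in*
$$(\underline S\setminus R_T)\cup(R_T\setminus\overline S)$$
*tends to zero in probability.*

*In particular, suppose that $Q(\Delta=0)=0$ and that every component of each $\Omega_j\cap\{\Delta_j>0\}$ meets $\{s_j>1/2\}$. Then, up to a vanishing fraction of $U$, the flagged points are exactly those where the global minimizer in Lemma 1(1) contradicts $f$.*

*Proof sketch.* Locally, the check model chooses between an unflagged and a flagged optimum, whose values differ by $p\Delta$. At the edge of a flagged ball, smoothness forces a transition between the two. A barrier shows that the edge advances by order $b$ per iteration when $\Delta>0$. A second barrier shows that it cannot enter a region where $\Delta<0$. ∎

The first iteration asymptotically flags the points with $s>1/2$ and spares those with $s<1/2$, as the Bayes error detector does. Where $s<1/2$, agreeing with $f$ remains a strict local minimum of the pointwise objective. Vanishingly weak smoothing is enough to carry the loop out of that minimum.

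**Corollary 1.** *Let $\lambda_\star\approx3.40$ be the positive solution of $\lambda\log 2\lambda=(1+\lambda)\log(1+\lambda)$. In Theorem 1, let $P=Q$ and $\gamma m/n\ge\lambda_\star$. If every component of each $\Omega_j$ contains a point with $s>1/2$, then $\hat e_T\to1$ in probability, however small the error of $f$ is.*

Indeed, $\Delta$ is strictly increasing in $s$, and $\Delta(0,\lambda)=\lambda\log2\lambda-(1+\lambda)\log(1+\lambda)$. The constant is sharp, since for $0<\lambda<\lambda_\star$ all sufficiently small $s$ have $\Delta<0$.

### 5.2 Interpolating Check Models

Now let the check model be the Euclidean 1-nearest-neighbor rule on $\mathbb R^d$, with $N=k=1$. It fits every pseudo-label, so condition (B) of [1] holds exactly. The label set is any finite set, and $f,p,q$ need only be measurable.

**Theorem 2.** *There are functions $\rho_d(s,\lambda)$ with the following properties.*

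1. *If $s>0$ holds $Q$-almost everywhere, then for any $T=T_n\to\infty$,*
$$\hat e_T\to\int\rho_d(s(x),\lambda(x))\,dQ(x)\quad\text{in probability}.$$
2. *For every $d$ and $s>0$, we have $s\le\rho_d(s,\lambda)\le\rho(s,\lambda)$.*
3. *For every $s_0>0$, $\rho_d\to\rho$ as $d\to\infty$, uniformly over $s\ge s_0$ and $\lambda\ge0$.*

*Proof sketch.* A test point is flagged once a flagged point is closer to it than every training point. Flags therefore travel along directed paths, starting from training labels that contradict $f$. A tree recursion bounds this process in any geometry, and it becomes exact in high dimension because short cycles disappear. ∎

By Lemma 1(2), the limiting estimate is at most the test disagreement of the minimizer of $J_\phi$ with linear reward. It approaches that value in high dimension.

**Corollary 2.** *Let $m=n$. If $P=Q$, then $\rho=\sqrt s$. In general,*
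$$\mathrm{TV}(P,Q)\le\int\rho\,dQ\le\mathrm{TV}(P,Q)+\Big(\int s\,dP\Big)^{1/2}.$$

*Proof.* Integrate $(1-1/\lambda)_+\le\rho\le(1-1/\lambda)_++\sqrt{s/\lambda}$ against $Q$, and apply Cauchy–Schwarz to $\int\sqrt{sp}\sqrt q$. ∎

For a classifier with small source error, this limit measures the shift, whether or not the shift harms the classifier.

The proofs of Theorems 1 and 2 are local. When the decision boundary has measure zero, they also cover a classifier trained on $D$, provided that it equals $f$ with probability tending to one on each compact set avoiding that boundary.

## 6 Instantiations with Ensembles

**Arbitrary views.** Consider $N$ nearest-neighbor models, each with its own dissimilarity, or *view*. The views may depend on the pooled inputs $V$, but not on the labels or on which inputs are test points. Each view strictly ranks the other inputs from every $v\in V$. Put $\kappa=k/N$.

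**Definition 2 (Interior point).** Fix $\bar s,\bar\lambda$ and positive integers $L,K$ with $LK<|V|$. A *step* moves from an input to one of its $LK$ nearest neighbors in some view. An input $x$ is *interior* if every $v$ within $L$ steps of $x$ has $f(v)=f(x)$, $s(v)\le\bar s$ and $\lambda(v)\le\bar\lambda$.

**Theorem 3.** *Let $u=\bar\lambda/(1+\bar\lambda)$ and*
$$\Psi(r)=\min\Big\{1,\ \frac1\kappa\Big(\frac{\bar s+\bar\lambda r}{1+\bar\lambda r}+u^K\Big)\Big\}.$$
*Condition on $V$ and on an interior point $x$ being a test point. The probability that $x$ is ever flagged is at most the $L$-fold iterate $\Psi^L(1)$. If $\bar\lambda<\kappa$, it is at most*
$$\frac{\bar s+2^{-K}}{\kappa-\bar\lambda}+\Big(\frac{\bar\lambda}{\kappa}\Big)^L. \tag{2}$$

The false-alarm bound in [1] is $\tilde\nu/(1-\tau)$, where $\tilde\nu$ is an assumed bound on the check models' error over all iterations. Bound (2) needs no assumption on the trained models. It has no dependence on dimension or on the number of iterations, and it allows arbitrary errors and shift outside the neighborhood of $x$.

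**Independent views.** Let $P=Q$, let $f$ and $s\in(0,1/2)$ be constant, and let $\lambda=m/n$. Let the distances be i.i.d. and continuous over all unordered pairs and views, independently of the data. For a fixed sample, these are the limiting rankings when each view is an independent uniform point on a sphere of growing dimension. Write $\mathcal B(a)=\Pr[\mathrm{Bin}(N,a)\ge k]$.

**Theorem 4.** *For each fixed $t$, $\hat e_t\to r_t$ in probability, where $r_0=0$ and $r_{t+1}=\mathcal B(\theta(r_t))$. For majority vote, $N=2k-1$, let $\nu=\mathcal B(s)$ be the rate after one iteration.*

1. *If $\lambda\le s/(3k\nu)$, then $\sup_t\hat e_t\le3\nu$ with probability tending to one.*
2. *If $\lambda\ge1/\nu$, then $\lim_t r_t\ge1-\nu$.*

Since $\nu=(4s(1-s))^{N/2+o(N)}$, order $\log\lambda$ independent views are necessary and sufficient to contain the loop. For a single model with $\lambda=1$, the recursion gives $r_t=\sqrt s\tanh(t\operatorname{artanh}\sqrt s)$. A true error of 1% is reported as 4.6% after five iterations and as 10% in the limit.

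Theorem 4 also shows that (2) is sharp when $k$ divides $N$. Repeat each of $1/\kappa$ independent views $k$ times. Then
$$r_{t+1}=1-\Big(\frac{1-s}{1+\lambda r_t}\Big)^{1/\kappa}.$$
At $s=r=0$, this map has derivatives $1/\kappa$ in $s$ and $\lambda/\kappa$ in $r$. As $s\to0$, the limit is therefore asymptotic to $s/(\kappa-\lambda)$ if $\lambda<\kappa$, and it stays bounded away from zero if $\lambda>\kappa$.

## 7 Discussions

In the models studied here, running self-training to convergence computes a form of maximal disagreement, which can be far from the error of $f$. The ratio $\lambda$ can be reduced by processing the test set in smaller batches, and (2) quantifies the benefit.

Several cases remain open. Our results do not cover deep networks or representation matching. Theorem 1 uses a fixed weight per pseudo-label. The displayed objective in [1] instead averages over $R_t$, which would make $\lambda$ vary with $t$. Theorem 2 requires some label noise and takes $n\to\infty$ before $d\to\infty$. Finally, we have not determined the worst-case critical ratio when $k$ does not divide $N$.

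## References

[1] J. Chen, F. Liu, B. Avci, X. Wu, Y. Liang, S. Jha. Detecting errors and estimating accuracy on unlabeled data with self-training ensembles. NeurIPS 2021.

[2] C.-Y. Chuang, A. Torralba, S. Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. ICML 2020.

[3] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS 2020.

[4] E. Rosenfeld, S. Garg. (Almost) provable error bounds under distribution shift via disagreement discrepancy. NeurIPS 2023.

[5] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. arXiv:2010.03622.

[6] S. Oymak, T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

[7] A. Cholaquidis, R. Fraiman, M. Sued. On semi-supervised learning. arXiv:1805.09180.

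[8] M. Wu, A. Y. Yang, Q. Sun. Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029.

[9] S. Abney. Understanding the Yarowsky algorithm. Computational Linguistics, 2004.

[10] P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.

[11] D. Aronson, H. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. Advances in Mathematics, 1978.

[12] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. IEEE Transactions on Information Theory, 2011.

[13] A. Sarkar, M. Haenggi. Percolation in the secrecy graph. Discrete Applied Mathematics 161, 2120–2132, 2013.

[14] O. Häggström, R. Meester. Nearest neighbor and hard sphere models in continuum percolation. Random Structures & Algorithms, 1996.

[15] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

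[16] B. Karrer, M. Newman. Message passing approach for general epidemic models. Physical Review E, 2010.

[17] S. Janson, T. Łuczak, T. Turova, T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. Annals of Applied Probability, 2012.

## Appendix A Complete Proofs

We prove Theorem 3 before Theorem 2, which uses it.

### A.1 Smooth Check Models

We begin with a lemma that controls one iteration.

**Lemma 2 (Barrier).** *Let $C>0$, and let $\Phi_{\rm in},\Phi_{\rm out}\in C^1(\mathbb R)$ agree at $0$. Suppose that $\Phi_{\rm in}$ is strictly convex with minimizer $z_*>0$, and that $\Phi_{\rm in}(z_*)<\Phi_{\rm out}(z)$ for all $z\le0$. There are $a,\epsilon>0$ such that the following holds whenever $\delta/b$ is large enough.*

*Let $z\in H^1(B(\xi,2\delta))$ be a continuous weak solution of $b^2\nabla^2z=G(x,z)$ with $|z|\le C$, where $G$ is bounded and nondecreasing in $z$. Suppose that $G(x,\cdot)\le\Phi_{\rm in}'+a$ on $B(\xi,\delta)$ and $G(x,\cdot)\le\Phi_{\rm out}'+a$ elsewhere. Then $z>0$ on $B(\xi,\delta+2\epsilon b)$.*

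*Proof.* Let $\Phi$ equal $\Phi_{\rm in}$ on $[0,\infty)$ and $\Phi_{\rm out}$ on $(-\infty,0]$. Choose $z_1\in(0,z_*)$ so close to $z_*$ that $\Phi>\Phi(z_1)$ on $[-C-1,z_1)$. Since $\Phi'(z_1)<0$, compactness gives $a>0$ with $\Phi(z)-\Phi(z_1)\ge4a(z_1-z)$ on this interval. Hence
$$\widetilde\Phi(z):=\Phi(z)-\Phi(z_1)-3a(z_1-z)\ge a(z_1-z).$$

The function $\widetilde\Phi^{-1/2}$ is integrable there. So $\psi'=-\sqrt{2\widetilde\Phi(\psi)}$ has a solution that descends from $z_1$ to $-C-1$ on a finite interval $[-L_0,L_1]$, with $\psi(0)=0$. Extend it by the constant $z_1$ to the left.

Then $\psi\in C^{1,1}$ and $\psi''\ge\Phi'(\psi)+3a$ almost everywhere. Equality holds on the descending part, and on the constant part we use $\Phi'(z_1)\le-4a$. Adding a small enough constant in $(0,1)$ to $\psi$ gives a nonincreasing function $v$ with $v(0)>0$, $v(L_1)<-C$, and
$$v''\ge\Phi_{\rm in}'(v)+2a\ \text{ on }(-\infty,0),\qquad v''\ge\Phi_{\rm out}'(v)+2a\ \text{ on }(0,L_1).$$
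Choose $\epsilon>0$ with $v(2\epsilon)>0$.

On $B'=B(\xi,\delta+L_1b)$, set $w(x)=v((|x-\xi|-\delta)/b)$. Then
$$b^2\nabla^2w=v''+\frac{b(d-1)}{|x-\xi|}\,v'.$$
The last term vanishes unless $|x-\xi|\ge\delta-L_0b$, so it is at least $-a$ when $\delta/b$ is large. Thus $b^2\nabla^2w\ge G(x,w)$ in $B'$, and $w<z$ on $\partial B'$. Testing with $(w-z)_+$ gives
$$-b^2\int_{B'}|\nabla(w-z)_+|^2\ge\int_{B'}\big(G(x,w)-G(x,z)\big)(w-z)_+\ge0.$$
Therefore $z\ge w$, and $w>0$ on $B(\xi,\delta+2\epsilon b)$. ∎

**Proof of Theorem 1.**

*Step 1: the equation.* Count the training points with label $j$ in $B(x,\zeta)$, and divide by $n\operatorname{vol}B(x,\zeta)$. The result converges to $p(1-s_j)$ uniformly in $x$, in probability. To see this, sandwich each ball between two balls of nearly the same radius centered on a grid of polynomial size. Then apply the Poisson Chernoff bound and $n\zeta^d/\log n\to\infty$. In the same way, the normalized count of test points, multiplied by $\gamma$, converges uniformly to $p\lambda$. We work on an event of probability $1-o(1)$ on which these errors are uniformly $o(1)$.

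Fix $j$, and call a test point with $f=j$ a *$j$-point*. Put $z=-jg_t$, so that a $j$-point is flagged exactly when $z>0$ there. Let $\alpha(x)$ and $\beta(x)$ be the normalized weights of the labels $-j$ and $j$ in $B(x,\zeta)$, including pseudo-labels. With $\sigma$ the logistic function, the Euler–Lagrange equation of (1) is
$$b^2\nabla^2z=G(x,z):=\beta(x)\sigma(z)-\alpha(x)\sigma(-z).$$
The right side is bounded, so $z$ is continuous.

Both weights lie between two positive constants, whatever the flagged set is. Hence $|\log(\alpha/\beta)|\le C$ for a fixed $C$. Truncating $z$ to $[-C,C]$ cannot increase (1), so $|z|\le C$ by uniqueness.

*Step 2: four local facts.* Fix $x_0$. With $p,s_j,\lambda$ evaluated at $x_0$, define
$$\Phi_0(z)=p\big[s_j\ell(z)+(1-s_j)\ell(-z)\big],\qquad \Phi_1(z)=\Phi_0(z)+p\lambda\big(\ell(z)-\ell(0)\big).$$
As in Lemma 1, $\min\Phi_0-\min\Phi_1=p\Delta_j(x_0)$. The minimizer of $\Phi_1$ is positive if $\Delta_j(x_0)>0$, and that of $\Phi_0$ is negative if $\Delta_j(x_0)<0$.

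There are a neighborhood $O$ of $x_0$ and an $\epsilon>0$ such that, for each fixed $\delta>0$ and all large $n$, the following hold for all $t\geq0$ and all $B(\xi,3\delta)\subset O$.

- **(a)** If $x_0\in\Omega_j$ and $s_j(x_0)>1/2$, then $U\cap B(\xi,\delta)\subseteq R_1$.
- **(b)** If $x_0\in\Omega_j$, $\Delta_j(x_0)>0$ and $U\cap B(\xi,\delta)\subseteq R_t$, then $U\cap B(\xi,\delta+\epsilon b)\subseteq R_{t+1}$.
- **(c)** If $\Delta_j(x_0)<0$ and $R_t$ has no $j$-point in $B(\xi,\delta)$, then neither does $R_{t+1}$.
- **(d)** If $s_j(x_0)<1/2$ and $R_t$ has no $j$-point in $B(\xi,3\delta)$, then $R_{t+1}$ has none in $B(\xi,\delta)$.

Each follows from Lemma 2 with the choices below, where $\check\Phi(z)=\Phi(-z)$.

| Fact | Function | $(\Phi_{\rm in},\Phi_{\rm out})$ | Inner radius |
|---|---|---|---|
| (a) | $z$ | $(\Phi_0,\Phi_0)$ | $\delta$ |
| (b) | $z$ | $(\Phi_1,\Phi_0)$ | $\delta-\zeta$ |
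| (c) | $-z$ | $(\check\Phi_0,\check\Phi_1)$ | $\delta-\zeta$ |
| (d) | $-z$ | $(\check\Phi_0,\check\Phi_0)$ | $\delta$ |

To check the hypotheses, choose $O$ small enough that the variation of the coefficients, together with the sampling error, is at most $a$. For (a) and (b), also take $\overline O\subset\Omega_j$. Then $\beta\le p(1-s_j)+a$ and $\alpha\ge ps_j-a$. In (b), the inner ball further has $\alpha\ge p(s_j+\lambda)-a$.

For (c) and (d), we always have $\beta\ge p(1-s_j)-a$ and $\alpha\le p(s_j+\lambda)+a$. Moreover $\alpha\le ps_j+a$ wherever no flagged $j$-point is within distance $\zeta$. Since $\sigma(z)+\sigma(-z)=1$, these inequalities give the required bounds on $G$. Finally, $\zeta\le\epsilon b$ for large $n$.

*Step 3: points of $\underline S$.* Let $x\in\underline S\cap\Omega_j$. Join a point with $s_j>1/2$ to $x$ by a polygonal path in $\Omega_j\cap\{\Delta_j>0\}$. By compactness, one pair $\delta,\epsilon$ serves for the entire path. Fact (a) flags the ball at its start. By (b), the center of a fully flagged ball can move by up to $\epsilon b$ in each iteration, or stay in place. So all test points of $B(x,\delta)$ are flagged from some iteration $O(1/b)$ onward.

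*Step 4: points outside $\overline S$.* Let $x\in\Omega_j\setminus\overline S$. If $\Delta_j(x)<0$, then (c) and $R_0=\emptyset$ show that a neighborhood of $x$ is never flagged.

Otherwise $x$ lies in the compact set $F=\overline{\Omega_j}\cap\{\Delta_j\ge0\}$, and its component lies in $\{s_j<1/2\}$. A component of a compact metric space is the intersection of the clopen sets containing it. So some relatively clopen subset of $F$ contains $x$ and lies in $\{s_j<1/2\}$. A small open neighborhood $Z$ of that subset satisfies $\overline Z\subset\{s_j<1/2\}$ and $\partial Z\cap F=\emptyset$.

Each point of $\partial Z$ lies in $\Omega_{-j}$ or has $\Delta_j<0$. By (c) and compactness, no $j$-point in some fixed open set $Z'\supseteq\partial Z$ is ever flagged. Cover $\overline Z\setminus Z'$ by finitely many balls to which (d) applies and whose triples lie in $Z$. Induction on $t$ shows that no $j$-point of $Z$ is ever flagged.

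*Step 5: conclusion.* By compactness, Steps 3 and 4 hold simultaneously on any compact subsets of $\underline S$ and of $(\Omega_1\cup\Omega_{-1})\setminus\overline S$. Inner regularity of $Q$ and the law of large numbers give the first assertion. Under the additional assumptions, both $\underline S$ and $\overline S$ equal $\{\Delta>0\}$ up to $Q$-null sets, so Lemma 1 gives the second. ∎

### A.2 Arbitrary Nearest-Neighbor Ensembles

We use Harris's inequality [15]: under a product measure on a product of finite totally ordered sets, decreasing events $E_i$ satisfy $\Pr[\bigcap_i E_i]\ge\prod_i\Pr[E_i]$.

**Proof of Theorem 3.** Given $V$, each input $v$ is independently a test point with odds $\lambda(v)$. Mark it *good* if it is a training point with label $f(x)$, *open* if it is a test point with $f(v)=f(x)$, and *bad* otherwise. The marks are independent. Order them as good $<$ open $<$ bad.

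For $A\subseteq W\subseteq V$, say that $A$ *triggers $v$ in $W$* if, in at least $k$ of the rankings from $v$, a point of $A$ precedes every good point of $W$. Call $A$ *closed in $W$* if it contains the bad points of $W$ and every open point of $W$ that it triggers. Let $A(W)$ be the smallest closed set.

For $v\notin W$, let $E(v,W)$ be the event that $A(W)$ triggers $v$ in $W$. This is an increasing event that depends only on the marks in $W$.

Every flagged open point belongs to $A(V)$, by induction on the iteration in which it is first flagged. If $E(x,V\setminus\{x\})$ fails, then $A(V\setminus\{x\})$ is closed in $V$, so $x$ is never flagged. It therefore suffices to prove the case $l=L$ of the following claim.

*Claim.* If $v$ is within $L-l$ steps of $x$, and $W\subseteq V\setminus\{v\}$ omits at most $(L-l)K$ points besides $v$, then $\Pr[E(v,W)]\le\Psi^l(1)$.

The case $l=0$ is trivial. Let $l\ge1$ and $r=\Psi^{l-1}(1)$. Fix one ranking from $v$, and let $y_1,\dots,y_K$ be its first $K$ points in $W$. They are one step from $v$. Put $W_j=W\setminus\{y_1,\dots,y_j\}$. For $i<j$, the induction hypothesis gives $\Pr[E(y_i,W_j)]\le r$.

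Let $F_j$ be the event that $y_1,\dots,y_{j-1}$ are open, $y_j$ is good, and none of the events $E(y_i,W_j)$ with $i<j$ occurs. On $F_j$, the set $A(W_j)$ is closed in $W$. So none of $y_1,\dots,y_{j-1}$ lies in $A(W)$, and this ranking does not contribute to triggering $v$.

The events $F_j$ are disjoint. Write $s_i=s(y_i)$, $\lambda_i=\lambda(y_i)$ and $\pi_i=(1-r)\lambda_i/(1+\lambda_i)\le u$. Independence and Harris's inequality give
$$\Pr[F_j]\ge\frac{1-s_j}{1+\lambda_j}\prod_{i<j}\pi_i=\frac{1-s_j}{1+\lambda_jr}\,(1-\pi_j)\prod_{i<j}\pi_i.$$
Summing and telescoping,
$$\sum_{j\le K}\Pr[F_j]\ge\frac{1-\bar s}{1+\bar\lambda r}\,(1-u^K).$$
Each ranking thus contributes with probability at most $\frac{\bar s+\bar\lambda r}{1+\bar\lambda r}+u^K$. Markov's inequality for the number of contributing rankings proves the claim.

If $\bar\lambda<\kappa$, then $u<1/2$ and $\Psi(r)\le(\bar s+2^{-K}+\bar\lambda r)/\kappa$. Iterating gives (2). ∎

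### A.3 The Nearest-Neighbor Limit

Consider independent Poisson processes on $\mathbb R^d$: training points of intensity $1$, each *bad* with probability $s$ and otherwise *good*, and test points of intensity $\lambda$. Add a test point at the origin. From each test point, draw arrows to its nearest training point and to all test points closer than that. Define $\rho_d(s,\lambda)$ as the probability that a bad point is reachable from the origin.

**Proof of Theorem 2.**

*Part 1.* Let $s>0$. Almost surely, every Voronoi cell of the training process contains finitely many test points. An infinite reachable set therefore contains infinitely many training points, and almost surely a bad one. So there is almost surely a bounded *certificate*: either a finite path to a bad point, or a finite reachable set with no bad point. We include in the certificate the ball around each of its test points out to the nearest training point.

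For $Q$-almost every $x$, we have $p(x),s(x)>0$, and $x$ is a Lebesgue point of all the functions $p(\cdot)\Pr[Y=y\mid\cdot\,]$ and $q\mathbf 1[f=y]$. Add a test point at such an $x$, and magnify space around it by $(np(x))^{1/d}$. Call a training point bad if its label differs from $f(x)$.

On any fixed ball, the intensities converge in $L^1$. The marked sample in that ball therefore converges in total variation to the model above, with parameters $s(x),\lambda(x)$. With probability tending to one, all test points in the ball have $f=f(x)$.

A certificate inside this ball decides the fate of $x$. A flagged point is its own nearest neighbor, so it stays flagged. On a path to a bad point, the last test point is flagged in iteration one, and each earlier point is flagged at most one iteration after its successor. In a finite reachable set without bad points, no member can be the first to be flagged.

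Letting the ball grow gives $\Pr[x\in R_{T_n}]\to\rho_d(s(x),\lambda(x))$. For two distinct added points the balls are eventually disjoint, so the joint probability converges to the product. The Mecke formula and dominated convergence show that the first two moments of $|R_{T_n}|/m$ converge to $\int\rho_d\,dQ$ and its square. Since $|U|/m\to1$ in probability, Part 1 follows.

*Part 2.* The nearest training point is bad with probability $s$, so $\rho_d\ge s$. For the upper bound, fix $L,K$ and apply Theorem 3 to the points in a large ball, with $f$ constant and $\kappa=1$. Any path certificate eventually lies in this ball, so $\rho_d\le\Psi^L(1)$. Letting $K\to\infty$ and then $L\to\infty$ gives $\rho_d\le\lim_L\theta^L(1)=\rho$.

*Part 3.* Fix $s,\lambda,t,K$, and rescale the pooled process to intensity one. Build a tree of depth $t$ rooted at the origin. The children of a node are its $K$ nearest points, excluding itself and its ancestors. We claim that all nodes are distinct points with probability tending to one as $d\to\infty$.

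Join two points when their distance is at most the radius of a ball of volume $M$. By the Mecke formula, the probability that some point within $t$ edges of the origin has fewer than $K+t$ neighbors is at most
$$\sum_{i\le t}M^i\Pr[\mathrm{Poi}(M)<K+t].$$
This is small for large $M$, uniformly in $d$.

Outside that event, every tree edge is a graph edge. A repeated point then produces a cycle of some length $3\le j\le2t$, attached to the origin by a path of some length $0\le i\le t$. The expected number of these configurations is at most
$$M^{i+j-1}\Pr\big[|Z_1+\dots+Z_{j-1}|\le1\big],$$
where $Z_1,Z_2,\dots$ are independent and uniform in the unit ball. As $d\to\infty$, their norms tend to one and their inner products tend to zero in probability. The squared norm of the sum thus tends to $j-1\ge2$. This proves the claim.

When the nodes are distinct, the marks of the non-root nodes are independent. Say that nodes at depth $t$ do not *win*. A shallower node wins if it has a child that is a training point or a winning test point, and the nearest such child is not good. If the root wins, then a bad point is reachable, because every point skipped along the way is a test point.

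With $u=\lambda/(1+\lambda)$, the probability $w_i$ of winning at height $i$ satisfies
$$w_0=0,\qquad w_{i+1}=\theta(w_i)\big[1-(u(1-w_i))^K\big].$$
Letting $d$, then $K$, then $t$ tend to infinity gives $\liminf_d\rho_d\ge\lim_t\theta^t(0)=\rho$.

Finally, $\rho_d$ is nondecreasing in both arguments, since adding test points or turning good points bad preserves paths. The limit $\rho$ is continuous and tends to one as $\lambda\to\infty$, uniformly in $s$. Convergence on a sufficiently fine finite grid therefore gives the stated uniformity. ∎

### A.4 Independent Views

**Proof of Theorem 4.** Condition on $|U|$ and on the numbers $n_0$ and $n_1$ of training labels that agree and disagree with $f$. List the $n_1$ disagreeing points, and append test points as they become flagged.

Give each test point $x$ its distances to the $n_0$ agreeing points, together with an independent infinite sequence of distance vectors, with one coordinate per view. Use the $i$-th vector as the distances from $x$ to the $i$-th listed point, provided that $x$ is still unflagged. No unordered pair is used twice, so the process has the correct law.

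Let $\Theta_x$ be the least $i$ such that, in at least $k$ views, one of the first $i$ distances is smaller than all distances to agreeing points. These variables are i.i.d., and
$$\Pr[\Theta_x\le i]=\mathcal B\Big(\frac{i}{n_0+i}\Big),\qquad |R_{t+1}|=\#\{x:\Theta_x\le n_1+|R_t|\}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality and the law of large numbers give
$$\sup_t\big|\hat e_{t+1}-\mathcal B(\theta(\hat e_t))\big|\to0\quad\text{in probability}.$$
This proves $\hat e_t\to r_t$. By monotonicity, it also shows that $\sup_t\hat e_t\le r$ with probability tending to one whenever $\mathcal B(\theta(r))<r$.

For statement 1 we may assume $3\nu<1$. The ratio
$$\frac{\mathcal B(a)}{a^k}=k\binom Nk\int_0^1y^{k-1}(1-ay)^{N-k}\,dy$$
is nonincreasing in $a$. Since $s\le\theta(3\nu)\le s+3\lambda\nu\le s(1+1/k)$, we obtain
$$\mathcal B(\theta(3\nu))\le(1+1/k)^k\nu<3\nu.$$

For statement 2, the sequence $r_t$ increases to a fixed point $r\ge\nu$, and $\lambda\nu\ge1$ gives $\theta(r)\ge1/2$. Majority vote satisfies $\mathcal B(a)\ge a$ for $a\ge1/2$. Hence $r\ge\theta(r)\ge\lambda r/(1+\lambda r)$, which gives $r\ge1-1/\lambda\ge1-\nu$. ∎
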